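# Learning Underlying Causes with Occam's Razor

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard form of Occam's razor takes a countable list of probabilistic rules, with summable weights, and announces the rule for which weight times likelihood is largest. We ask whether it can replace every other method of induction when the truth ranges over an arbitrary class and the list must be drawn from that class.

For independent trials, with densities $p$ relative to a common reference probability, the answer turns on a very weak moment. Let $\varphi$ be nonnegative and nondecreasing. Finiteness of $E_p\,\varphi(\ln\ln(e+p))$ for each rule guarantees that every question answerable in the limit is answered with probability one by the razor on some list *if and only if* $\varphi(u)/u\to\infty$. If each rule has finite relative entropy from the reference, the razor also finds every consistently estimable parameter with values in a metric space. Without a moment condition it may be unable to tell a probability of $4/9$ from one of $2/9$, even when the list changes with the sample size.

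For dependent rules on a finite alphabet, suppose some learner eventually errs with probability at most $\delta_n$, a nonincreasing sequence. This guarantees a razor that is consistent in probability along sample sizes $1,2,4,\dots$ *if and only if* $\sum\delta_n<\infty$. Our lists are not constructed effectively.

## 1 Introduction

Our subject is whether one method of induction can do the work of all the others when the laws of nature are probabilistic. Someone watching a die may wish to know whether it is fair, and can find out by counting faces. He might instead write down a list of possible dice in advance, and always believe the one that best combines simplicity with agreement with the data. We want to know when this second procedure loses nothing.

The question has a philosophical history. Hume observed that past success cannot justify induction without circularity. Reichenbach [Re] replied that a conditional justification would be enough: a method should succeed whenever any method does. For deterministic laws, Gold [Go] and Blum and Blum [BlBl] made Occam's razor precise as the choice of the first law on a list that agrees with the observations. Wiehagen [Wi] later argued that suitably generalized enumeration accounts for all identification in the limit.

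DeSantis, Markowsky and Wegman [DeMaWe] carried the razor over to probabilistic laws. Each rule on a countable list gets a weight, and the weights have a finite sum. The *validity* of a rule is its weight times the probability it gives to the data. They showed that, under distinguishability conditions, the rule of greatest validity is eventually the true one, provided the true one is on the list.

That proviso leaves Reichenbach's demand unmet. There are uncountably many dice, and no list contains them all. In a larger class, the data may eventually contradict every rule on the list. The razor must then keep passing from one false rule to another, and we can only ask that these false rules give the true answer to our question. For instance, they should all be fair if the die is fair. Moreover, one list has to achieve this for every possible truth.

We show that for independent trials this can be done under a very weak tail condition, with no compactness, continuity or approximation assumptions. We also show that the condition is sharp. For dependent rules on a finite alphabet, with the razor consulted whenever the sample doubles, we find a second sharp threshold. It concerns the rate at which the competing learner's errors disappear.

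Both thresholds have the same source. A rule with the wrong answer occasionally fits the data, and must then be beaten by a *single* rule with the right answer. If likelihood ratios range over $L$ orders of magnitude, arranging this costs about $L$ times the weight of what has to be beaten, and that cost cannot in general be reduced. The rules added for this purpose make errors of their own, which must be beaten in turn. Our construction closes this loop when the errors of the competing learner are small enough compared with $1/L$.

Section 2 describes the model and the results. Section 3 compares them with earlier work, and Section 4 gives applications. The proofs are in Section 5.

## 2 Our model

Observations take values in a measurable space $Y$ with a reference probability $\lambda$. A *prediction function*, or *rule*, is a probability measure $f$ on infinite sequences whose first $n$ coordinates have a density $f(x)$, $x\in Y^n$, with respect to $\lambda^n$. When $Y$ is countable and $\lambda$ charges every point, these are the dependent prediction functions of [DeMaWe]. A rule for *independent trials* has the form $p(x)=\prod_i p(x_i)$.

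We are given a class $\mathcal C$ of rules and a map $\ell$ from $\mathcal C$ to a metric space with metric $d$. The value $\ell(f)$ is the feature of the underlying cause that we want to learn. If the space is countable, with the discrete metric, we call $\ell$ a *question*. A *learner* is a sequence of measurable guesses $T_n(x)$, $x\in Y^n$. No regularity is required of $\mathcal C$ or $\ell$.

A *list* is a countable family of pairs $(f_t,w_t)$, with $f_t\in\mathcal C$, $w_t>0$ and $\sum w_t<\infty$. It may depend on $\mathcal C$ and $\ell$, but not on the data. The *razor* announces $\ell(f_t)$ for an entry maximizing $w_tf_t(x)$. This is two-part minimum description length with code lengths $-\ln w_t$.

For independent trials, and a nondecreasing $\varphi:[0,\infty)\to[0,\infty)$, define the *$\varphi$-moment* of $p$ as
$$\int \varphi\big(\ln\ln(e+p(y))\big)\,p(y)\,d\lambda(y).$$
Each rule's moment is required to be finite, with no common bound. For $\varphi(u)=e^u$ this says that $p$ has finite relative entropy from $\lambda$.

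Our main result, Corollary 1, says that finite $\varphi$-moments always allow the razor to answer every answerable question exactly when $\varphi(u)/u\to\infty$. Thus a moment of order $1.01$ for $\ln\ln(e+p)$ suffices, and a first moment does not.

Under finite relative entropy we obtain more. Theorem 2 shows that the razor matches, within a factor of two, any common rate that another learner attains from about $n/(48\ln n)$ observations. Theorem 5 treats parameters that can be estimated consistently but at no common rate.

Theorem 4 shows that, without a moment condition, using a new list for each sample size does not rescue the razor. Theorem 6 gives the threshold $\sum\delta_n<\infty$ for dependent rules on finite alphabets at doubling sample sizes.

## 3 Comparison with previous work

The two-part principle goes back to Wallace and Boulton [WaBo] and Rissanen [Ri]. Identification of a rule that is on the list is treated in [DeMaWe] and by Barron and Cover [BaCo]. Hutter [Hut] shows, for arbitrary dependent rules, that the selected rule predicts well when the truth is on the list.

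For a truth outside the list, the basic positive results are those of [BaCo]. They assume that the list approaches the truth in relative entropy, and conclude that the estimated distribution converges. We assume no such approximation, and our parameter may be a discontinuous function of the distribution. On the other hand, their results apply to lists chosen in natural ways, whereas ours only assert that a suitable list exists.

The closest work in spirit is Ryabko's [Ry1], [Ry2]. For any class on a finite alphabet, he shows that a countable *mixture* of its members predicts nearly as well as any given predictor. The device in Lemma 1, cutting a likelihood ratio into slices and covering greedily, appears in [Ry2]. Exhaustion arguments of this kind go back to Halmos and Savage [HaSa]. Ryabko covers a fixed predictor. Here the object to be covered is generated by the list's own errors and grows during the construction.

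For posterior distributions, Schwartz [Sc] and Kleijn [Kl] give sufficient conditions on a given prior. Ritov, Bickel, Gamst and Kleijn [RBGK] transfer the performance of an estimator to the posterior outside a set of prior probability zero. Our conclusions concern the single best rule, and hold at every member of the class. Le Cam and Schwartz [LeSc] and Dembo and Peres [DePe] study when some learner exists. We take such a learner as given.

Failures of likelihood methods are well known. Bahadur [Ba] gave examples for maximum likelihood, Csiszár and Shields [CsSh] for a particular description length estimator, and Grünwald and Langford [GrLa] for misspecified models. In our examples the truth belongs to the class and *every* list fails. Their building block, a distribution spread evenly over many scales, resembles the examples showing logarithmic overhead in channel simulation [BrGa], [LiEl]. We know of no earlier form of either threshold.

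## 4 Possible applications

Consider the densities $\eta(y-\theta)$ on $[\theta,\theta+1]$, with $\theta$ real and $\eta$ any positive continuous density on $[0,1]$. Rules with different $\theta$ have infinite relative entropy from each other [Kl]. So no list from this class approaches all of its members in relative entropy. Yet each member has finite relative entropy from a Gaussian, and the smallest observation is within $(\ln n)/n$ of $\theta$ with probability tending to one. By Theorem 2, one fixed list finds $\theta$ to within $O((\ln n)^2/n)$, almost surely, for every $\theta$ and $\eta$. Theorem 2 thus bears on the question of speed raised in [DeMaWe].

Next take any class of densities on $\mathbb R^k$, each with finite relative entropy from a common reference. Kernel estimates are always consistent in $L_1$ [Dev]. By Theorem 5 so is the razor on some list drawn from that class, whatever constraints define it.

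Finally take the distributions on the positive integers with $E\ln y<\infty$, and let $\lambda(y)$ be proportional to $y^{-2}$. Shannon entropy is discontinuous in total variation on this class, but is consistently estimable [AnKo]. By Theorem 5 there is a list for which the entropy of the chosen rule converges almost surely to the true entropy, under every member of the class.

None of this yields an efficient algorithm. The results say what a choice of code can achieve.

## 5 Formal treatment.

We fix finite-valued versions of all densities. For $E\subseteq Y^n$, we write $f(E)$ for the probability that the first $n$ observations lie in $E$. Integrals over $Y^n$ are with respect to $\lambda^n$.

**Definition 1** *The* validity *of entry $t$ at $x$ is $w_tf_t(x)$. Let $M(x)$ be the supremum of the validities, with $M=0$ for the empty list. A* winner *is an entry whose validity is positive and equal to $M(x)$. For a question, the razor is* right *at $x$ if a winner exists and all winners have the true answer. It is* wrong *if no winner has the true answer.*

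Thus none of our results depends on how ties are broken. The sum of the validities is integrable, so for almost every $x$ it is finite, and a winner then exists whenever $M(x)>0$.

### 5.1 Building a list.

We add entries one at a time. Each is meant to beat a function $B$ on part of the set where $B$ has not yet been beaten.

**Lemma 1** *Let $L\ge n$ be an integer and $\varepsilon\ge e^{-L}$. Let $B\ge e^{-n}$ be a measurable function on $Y^n$ with $\int B\le2$. Suppose that $f(V\cap\{f\le e^L\})>\varepsilon$. Then there are $w>0$ and $E\subseteq V$ such that*
$$f(E)\ge\frac{\varepsilon}{10L},\qquad eB<wf\le e^2B\ \text{ on }E.$$

**Proof.** By Markov's inequality, $f(B/f>4/\varepsilon)\le\varepsilon/2$. So on a subset of $V$ of probability more than $\varepsilon/2$ we have
$$e^{-2L}\le B/f\le 4e^L<e^{3L}.$$
Divide this subset into the $5L$ slices $e^j\le B/f<e^{j+1}$. Let $E$ be the most probable slice, and put $w=e^{j+2}$. □

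**Definition 2** *A* task *consists of a length $n$ and a function $B$ on $Y^n$ that depends on the current list and can only increase as the list grows. Its* open set *is $V=\{x\in Y^n:M(x)\le B(x)\}$. A step* serves *the task if it applies Lemma 1 to the current $B$ and $V$, and appends $(f,w)$ to the list.*

Steps are indexed by ordinals, and at a limit ordinal we take the union of the earlier lists. Each step adds positive weight. So a construction that keeps the total weight at most one must halt after countably many steps. We write $E_t$ for the set $E$ of step $t$.

**Lemma 2** *Suppose that the steps in a set $S$ serve one task, each with $120L/\varepsilon\le A$. If $B^*$ bounds all the functions $B$ they use, then $\sum_{t\in S}w_t\le A\int B^*$.*

**Proof.** Let $B^t$ be the function used at step $t$. Since $w_tf_t(E_t)\le e^2\int_{E_t}B^t$, we have
$$w_t\le\frac{Ae^2}{12}\int_{E_t}B^t.$$
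Suppose $s<t$ are in $S$ and $x\in E_s\cap E_t$. Then $x$ was in the open set at step $t$, so $B^t(x)\ge w_sf_s(x)>eB^s(x)$. Hence
$$\sum_{t\in S:\,x\in E_t}B^t(x)\le\frac e{e-1}B^*(x).$$
Integrate, and use $e^3/(e-1)<12$. □

In the next theorem, $R_n(f)$ should be thought of as the set of samples that refute $f$.

**Theorem 1** *Let $\mathcal N$ be a set of lengths. For $n\in\mathcal N$ let $L_n\ge n$ be integers and let $\delta_n\ge0$ and $\varepsilon_n>0$, with*
$$\sum_{n\in\mathcal N}(\delta_n+e^{-n})L_n/\varepsilon_n<\infty.$$
*Suppose each $f\in\mathcal C$ has measurable sets $R_n(f)\subseteq Y^n$ with $f(R_n(f))\le\delta_n$ for all large $n\in\mathcal N$, where "large" may depend on $f$.*

*Then there is a list with the following property. For every $f\in\mathcal C$ and all large $n\in\mathcal N$, with $f$-probability at least $1-\varepsilon_n$, either*

1. *$f(x)>e^{L_n}$, or*
2. *a winner exists, and no winner $g$ has $x\in R_n(g)$.*

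**Proof.** All lengths below lie in $\mathcal N$. Put $A_n=120L_n/\varepsilon_n$, $N_0=1$ and $W_1=1/2$. For $m=1,2,\dots$, first choose $N_m>N_{m-1}$ and then $0<W_{m+1}\le W_m/2$, so that
$$\sum_{n\ge N_m}A_n(\delta_n+e^{-n})\le\frac{W_m}2,\qquad W_{m+1}\sum_{n<N_m}A_n\le\frac{W_m}4.\tag{1}$$
In particular $\varepsilon_n\ge e^{-L_n}$ for $n\ge N_1$.

*Stage $m$* consists of the lengths in $[N_m,N_{m+1})$. Let $\mathcal C_m$ be the set of $f$ with $f(R_n(f))\le\delta_n$ for all $n\ge N_{m-1}$. These sets increase to $\mathcal C$. Each length $n\ge N_1$ has one task, with function
$$B_n(x)=e^{-n}+\sum_tw_tf_t(x)\,\mathbf 1\{x\in R_n(f_t)\}$$
and open set $V_n$.

Start with the empty list. Suppose that for some $m$, some $n$ in stage $m$ and some $f\in\mathcal C_m$ we have
$$f(V_n\cap\{f\le e^{L_n}\})>\varepsilon_n.\tag{2}$$
Then serve task $n$ with this $f$, and call the new entry an entry of stage $m$. Continue as long as possible.

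We claim that the entries of stage $m$ never weigh more than $W_m$ in total. This property passes to limit ordinals, so assume it holds just before some step. The total weight is then at most one, so $\int B_n\le2$ and Lemma 1 applies. If $n$ is in stage $m$, every entry of stage at most $m+1$ has $f_t(R_n(f_t))\le\delta_n$. The remaining entries weigh at most $2W_{m+2}$. Therefore
$$\int B_n\le e^{-n}+\delta_n+2W_{m+2}.$$
The current $B_n$ bounds every function used so far for task $n$, including the one used in this step. By Lemma 2 and (1), stage $m$ weighs at most $W_m/2+W_{m+1}/2\le W_m$ after the step. This proves the claim.

The construction therefore halts, and then no instance of (2) remains. Outside $V_n$ we have $M>B_n>0$, while every refuted entry has validity at most $B_n$. So, for almost every such $x$, a winner exists and no winner is refuted. □

### 5.2 Finding underlying causes from independent trials.

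**Theorem 2** *Suppose $\varphi(u)/u\to\infty$. There is a sequence $j(n)\to\infty$, depending only on $\varphi$, with the following property. Let $\mathcal C$ be a class of rules for independent trials with finite $\varphi$-moments. Suppose that a learner $T$ and numbers $r_n\ge0$ satisfy, for each $p\in\mathcal C$ and all large $n$,*
$$p\big(d(T_n,\ell(p))>r_n\big)\le1/4.$$
*Then there is a list such that under every $p\in\mathcal C$, with probability one, for all large $n$ a winner exists and every winner $g$ satisfies*
$$d(\ell(g),\ell(p))\le2r_{j(n)}.$$
*For $\varphi(u)=e^u$ one can take $j(n)=\lfloor n/\lceil48\ln n\rceil\rfloor$.*

**Proof.** We consider only large $n$. Let $u_n=\sup\{u:\varphi(u)\le n\}$, so that $u_n=o(n)$. Put
$$L_n=\lceil ne^{u_n}\rceil,\quad\varepsilon_n=n^{-2},\quad\delta_n=\frac1{n^4L_n},\quad q_n=\lceil8\ln(1/\delta_n)\rceil,\quad j(n)=\lfloor n/q_n\rfloor.$$
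Since $L_n=e^{o(n)}$, the series in Theorem 1 converges and $j(n)\to\infty$.

We amplify $T$ by the usual majority vote. Cut $q_n$ disjoint blocks of length $j=j(n)$ from the sample. Let $R_n(p)$ be the event that at most half of the blocks give a guess $T_j$ within $r_j$ of $\ell(p)$. By Hoeffding's inequality, $p(R_n(p))\le e^{-q_n/8}\le\delta_n$ for large $n$. Take the list given by Theorem 1.

Fix $p$ and write $h_i=\ln\ln(e+p(x_i))$. Since $E\varphi(h_1)<\infty$, the Borel–Cantelli lemma gives $\varphi(h_i)\le i$ for all large $i$, almost surely. Hence eventually $\max_{i\le n}h_i\le u_n$, and so $p(x)\le e^{L_n}$.

Both $\varepsilon_n$ and $\delta_n$ are summable. So, almost surely, for all large $n$ a winner exists and $x\notin R_n(p)\cup R_n(g)$ for every winner $g$. Two strict majorities share a block, and the guess on that block is within $r_j$ of both $\ell(p)$ and $\ell(g)$. □

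Our negative results all use the following distribution.

**Definition 3** *For $z\in\{0,1\}^D$, the* spike *at $z$ is the distribution on $\{0,1\}^D$ whose density $S_z$ relative to the uniform distribution is as follows. If $y$ first differs from $z$ at position $l$, then $S_z(y)=2^l/D$. Also $S_z(z)=0$.*

Each value of $l$ has uniform probability $2^{-l}$, and so has probability $1/D$ under the spike.

**Lemma 3** *The average of the $2^D$ spikes is uniform. If $y$ is uniform, $\Lambda\ge0$ is independent of $y$, and $\theta>0$, then*
$$\Pr\big(\Lambda S_z(y)\ge\theta\big)\le\frac{2E\Lambda}{D\theta}.$$

**Proof.** The first statement follows from $S_z(y)=S_y(z)$. Given $\Lambda>0$, the probability in question is the sum of $2^{-l}$ over those $l\le D$ with $2^l\ge D\theta/\Lambda$. This is at most $2\Lambda/(D\theta)$. □

So the spikes, mixed with total weight one, reproduce the uniform distribution. But for the best *single* weighted spike to match it at most points, the total weight must be of order $D$.

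**Theorem 3** *Suppose $\liminf_{u\to\infty}\varphi(u)/u<\infty$. There is a class of rules for independent trials on a countable alphabet, with uniformly bounded $\varphi$-moments, and a question such that:*

1. *some learner is eventually correct with probability one under every rule in the class;*
2. *for every list there is a rule in the class under which, for infinitely many $n$, the razor is wrong with probability at least $0.3$.*

**Proof.** *The class.* Choose $K$ and numbers $u_a\ge2^{a+1}$, for $a=1,2,\dots$, with $\varphi(u_a)\le Ku_a$. Give each $a$ a *type* $s(a)$, in such a way that every positive integer is the type of infinitely many $a$. Put
$$D_a=\lfloor e^{u_a}\rfloor,\qquad n_a=\lceil s(a)^2u_a\rceil.$$
The alphabet consists of two symbols $o$ and $*$, together with disjoint *cells*. Cell $a$ is a copy of $\{0,1\}^{D_a}$. The reference $\lambda$ spreads mass $1/n_a$ uniformly over cell $a$. It divides the remaining mass, which is at least $1/2$, equally between $o$ and $*$.

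A *pattern* $\sigma$ selects at most one cell of each type, and a point $z_a$ in each selected cell $a$. The rule $p_\sigma$ puts mass $1/n_a$ on each selected cell, distributed as the spike at $z_a$, and puts the rest on $o$. For finite $\sigma$ and $c\in\{1/2,1/3,\dots\}$, let
$$g_{\sigma,c}=(1-c)p_\sigma+c\lambda.$$
The class consists of all the $p_\sigma$, which have answer $0$, and all the $g_{\sigma,c}$, each of which has its own answer $(\sigma,c)$.

On a selected cell, either kind of rule has mass $1/n_a$ and density at most $2^{D_a}$. Since $\ln\ln(e+2^{D_a})\le\ln D_a\le u_a$, that cell contributes at most $K/s(a)^2$ to the moment. Elsewhere the density is at most $4$. So every $\varphi$-moment is at most $\varphi(1)+2K$.

*The learner.* It answers $0$ until $*$ appears. After that it names the first $g_{\sigma,c}$, in a fixed enumeration, whose probabilities are all within $n^{-1/3}$ of the observed frequencies. By the Dvoretzky–Kiefer–Wolfowitz inequality, the true rule eventually passes this test almost surely. Each of its finitely many predecessors eventually fails it.

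*The razor.* Take a list, scaled to have total weight one. If some $g_{\sigma,c}$ is missing from it, the razor is always wrong under that rule. Otherwise we build a bad pattern one type at a time.

Suppose $\sigma$ has been defined for the types below $s$. Put $c=1/(4s^2)$, and let $w>0$ be the weight of an entry $g=g_{\sigma,c}$. For a cell $a$ of type $s$, write
$$n=n_a,\qquad D=D_a,\qquad\theta=wce^{-2cn}.$$
Since $D\ge\frac12e^{(n-1)/s^2}$, we can choose $a$ so that $D\theta\ge20$. We also require $n$ to be at least $100$ times the length chosen for the previous type.

Obtain $P$ from $p_\sigma$ by moving mass $1/n$ from $o$ to the uniform distribution on cell $a$. Let $F$ be the event that exactly one of $n$ observations, say $y$, falls in that cell. Then $P(F)\ge1/e$. On $F$ the validity of $g$ is at least
$$wc(1-c)^nP(x)\ge\theta P(x).$$

Consider an entry $p_\tau$ with answer $0$. If $\tau$ does not select $a$, its validity on $F$ is zero. Otherwise
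$$p_\tau(x)/P(x)=\Lambda S_z(y),$$
where $z$ is the point that $\tau$ selects and $\Lambda$ is the likelihood ratio of the other observations. Under $P$, given $F$, the point $y$ is uniform and independent of $\Lambda$. Also $E\Lambda\le1$, because the two rules give cell $a$ the same mass.

Apply Lemma 3 and sum over the entries. The conditional probability that some entry with answer $0$ has validity at least $\theta P(x)$ is at most $2/(D\theta)\le0.1$. So with $P$-probability at least $0.9/e>0.33$, the event $F$ occurs and no winner has answer $0$.

On $F$, the law $P$ is the average over $z$ of the laws obtained by adding $(a,z)$ to $\sigma$. Hence the same bound holds for some $z$. Extend $\sigma$ by this choice and continue.

In the final pattern, the cells chosen after $a$ have total mass at most $1/(99n)$. They change the law of $n$ observations by at most $1/99$ in total variation. So the razor is wrong with probability at least $0.3$ at every chosen length. □

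**Corollary 1** *For nondecreasing $\varphi\ge0$ the following are equivalent.*

1. *$\varphi(u)/u\to\infty$.*
2. *For every reference $\lambda$ and every class of rules for independent trials with finite $\varphi$-moments, the following holds. If some learner answers a question correctly with probability tending to one under each rule, then on some list the razor is eventually right with probability one under each rule.*

**Proof.** Apply Theorem 2 with $r_n=0$, and Theorem 3. □

Description length codes are often allowed to depend on the sample size. Without a moment condition this does not save the razor, even for a question that counting settles with exponentially small error.

**Theorem 4** *There is a class of rules for independent trials on a countable alphabet with the following properties. Each rule gives the symbols $0$ and $1$ the probabilities $4/9$ and $2/9$, in one order or the other, and the question is which is the more probable. For every sequence of lists, one for each length $n$, there is a rule in the class under which the razor is wrong with probability at least $1/40$ for infinitely many $n$.*

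**Proof.** Put $\eta_0=1/2$, and for $j\ge1$ put
$$n_j=4^j,\qquad K_j=\eta_{j-1}^{-n_j},\qquad\eta_j=\frac1{4K_j},\qquad D_j=4K_j.$$
A *$j$-word* is a finite string whose letters are elements of $\{0,1\}^{D_j}$. A rule is indexed by its answer $b\in\{0,1\}$ and by a nonempty $j$-word $v_j$ for each $j$.

The rule emits $b$ with probability $4/9$ and $1-b$ with probability $2/9$. With probability $4^{-j}$ it emits a symbol of *level $j$*, which has the form $(v_1,\dots,v_{j-1};v,c,y)$. Write $v_j=uz$, where $z$ is the last letter. The triple $(v,c,y)$ is drawn in one of two equally likely ways:

- $v=u$, the bit $c$ is fair, and $y$ independently has the spike at $z$;
- $v=v_j$, the bit $c$ equals $b$ with probability $1-\eta_j$, and $y$ is independently uniform.

Suppose $v_1,\dots,v_{j-1}$ have been chosen, and consider the list for length $n=n_j$. We drop the subscript $j$ from $K$, $\eta$ and $D$. For a nonempty $j$-word $v$, let $w_v$ be the largest weight of an entry whose words begin with $v_1,\dots,v_{j-1},v$. Put $w_v=0$ if there is no such entry.

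Suppose first that some $w_v$ is positive. Then there is a $v$ with
$$w_v>0,\qquad\sum_zw_{vz}\le w_v.$$
For otherwise the sum of $w_v$ over the words of a given length would be nondecreasing in the length and eventually positive, contradicting summability. Let $c$ be the answer of an entry attaining $w_v$, and put $b_j=1-c$.

Let the truth have answer $b_j$ and words beginning $v_1,\dots,v_{j-1},vz$, with $z$ uniformly random. Let $F$ be the event that exactly one of the $n$ observations has level $j$ or higher, and that it has the form $(v_1,\dots,v_{j-1};v,c,y)$. Then
$$\Pr(F)=\tfrac14\big(1-\tfrac4{3n}\big)^{n-1}\ge\tfrac14e^{-3/2}>\tfrac1{20},$$
and given $F$ the point $y$ is uniform.

Only entries that share the first $j-1$ words, and have $j$-th word $v$ or $vz'$ for some $z'$, can produce this observation. Those with answer $b_j$ all give the other observations the same probability $Q$. Those with answer $c$ give them probability at least $Q/K$. In units of $Q2^{-D}$, weight times probability is therefore

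- at least $w_v(1-\eta)/(2K)>w_v/(4K)$ for the entry attaining $w_v$;
- at most $w_v\eta/2=w_v/(8K)$ for entries with answer $b_j$ and word $v$;
- at most $w_{vz'}S_{z'}(y)/4$ for entries with answer $b_j$ and word $vz'$.

So on $F$ the razor is wrong unless $w_{vz'}S_{z'}(y)\ge w_v/K$ for some $z'$. By Lemma 3 this has conditional probability at most $2K/D=1/2$. Hence some $z$ makes the razor wrong with probability at least $1/40$, whatever the later words are. Set $v_j=vz$.

If instead all $w_v$ vanish, choose $v_j$ and $b_j$ arbitrarily. Any observation of level $j$ then leaves no winner, and one occurs with probability more than $1/2$.

Finally, choose a value $b$ that equals $b_j$ for infinitely many $j$. The rule $(b;v_1,v_2,\dots)$ is the one required. □

#### 5.2.1 Causes that can only be approximated.

Theorem 2 needs a rate $r_n$ common to the class. Many estimable parameters have none. A rule added to secure a coarse approximation may then spoil a finer one much later. We deal with this by always adding the most accurately estimated rule that will do. The set $E_t$ then becomes a test that later eliminates the entry if the truth is more accurately estimated.

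**Theorem 5** *Let $\mathcal C$ be a class of rules for independent trials, each with finite relative entropy from $\lambda$. Suppose some learner satisfies $T_n\to\ell(p)$ in probability under every $p\in\mathcal C$. Then there is a list such that under every $p\in\mathcal C$, with probability one, winners eventually exist and the maximum of $d(\ell(g),\ell(p))$ over the winners $g$ tends to zero.*

**Proof.** *Notation.* Let $H(b,k)$ be the set of $p\in\mathcal C$ such that $E_p\ln(e+p)\le b$ and
$$p\big(d(T_j,\ell(p))>1/k\big)\le1/4\quad\text{for all }j\ge b.$$
These sets decrease with $k$, and for fixed $k$ they increase to $\mathcal C$ as $b\to\infty$.

Put $N_m=2^{2^{m^3}}$, and let stage $m$ be $[N_m,N_{m+1})$. We use only stages $m\ge m_0$, where $m_0$ is an absolute constant large enough for the inequalities below.

For $n$ in stage $m$, say that $p$ *$k$-fits* $x\in Y^n$ if more than half of the $\lfloor n/m\rfloor$ consecutive blocks of length $m$ give a guess $T_m$ within $1/k$ of $\ell(p)$. By Hoeffding's inequality, a rule in $H(m,k)$ fails to $k$-fit its own sample with probability at most $e^{-\sqrt n}$. Two rules that $k$-fit the same sample have parameters within $2/k$.

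There is a task $(n,k)$ for each $n$ in stage $m$ and each integer $1\le k\le m/4$. Its *rank* is $m-2k$, and its function is defined below. Put
$$\mathcal C_{m,k}=H(m-2k,k),\qquad a_{n,k}=n^{4^k}.$$
The sets $\mathcal C_{m,k}$ decrease with $k$.

*Steps.* Task $(n,k)$, with open set $V$, *needs service* if $p(V)>2/a_{n,k}$ for some $p\in\mathcal C_{m,k}$. To serve it, take the *largest* $k'\in[k,m/4]$ for which some $p\in\mathcal C_{m,k'}$ has $p(V)>2/a_{n,k'}$, and take such a $p$. Write $a=a_{n,k'}$. Markov's inequality gives
$$p\big(p(x)>e^{a^2}\big)\le nm/a^2\le1/a.$$
So we may apply Lemma 1 with $\varepsilon=1/a$ and $L=a^2$.

The new entry $(p_t,w_t)$ inherits the stage and rank of the task. We record $n_t=n$, $k_t=k'$ and $v_t=1/(10a^3)$. Then $p_t(E_t)\ge v_t$, and both $1/v_t$ and $120L/\varepsilon$ are at most $n^{4^m}$. If $k_t+1\le m/4$, the maximality of $k_t$ gives
$$p(E_t)\le2/a^4\le v_t/100\qquad\text{for all }p\in\mathcal C_{m,k_t+1}.\tag{3}$$

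*The functions $B$.* Let $n$ be in stage $m$, and let $t$ have stage at most $m-2$. Then $n_t/v_t\le N_{m-1}^{4^m}\le n^{1/3}$. So the number $q=\lfloor n/n_t\rfloor$ of consecutive blocks of length $n_t$ satisfies $qv_t\ge\sqrt n$. Using the current $M$, define
$$E_t^n=\{z\in E_t:M(z)\le e^nw_tp_t(z)\}.$$
An entry $t$ is *bad* for task $(n,k)$ at $x$ if one of the following holds:

- (a) its rank exceeds $m-2k$;
- (b) $p_t\in H(m,k)$ and $p_t$ does not $k$-fit $x$;
- (c) its stage is at most $m-2$, and fewer than $qv_t/4$ of the $q$ blocks lie in $E_t^n$.

Let $B_{n,k}(x)$ be $e^{-n}$ plus the total validity of the bad entries. As the list grows the sets $E_t^n$ shrink, so $B_{n,k}$ can only increase. We serve tasks as long as any needs service.

*Overlaps.* Fix a length $l$ and a point $z\in Y^l$, and consider the steps with $n_t=l$ and $z\in E_t$. By Lemma 1, each value $w_tp_t(z)$ exceeds $e$ times all the earlier ones. This has three consequences.

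- (i) At most $n+1$ of these steps have $z\in E_t^n$.
- (ii) The values $w_tp_t(z)$ with $z\in E_t\setminus E_t^n$ sum to at most $2e^{-n}M(z)$.
- (iii) If $M(z)<\infty$, there are only finitely many such steps.

*The weight stays bounded.* We claim that the entries of rank $r$ never weigh more than $W_r=2^{-2^{r^4}}$. Assume this holds before a step, so that the total weight is at most one. Consider a task $(n,k)$ of rank $r$.

Condition (a) contributes at most $2W_{r+1}$ to $\int B_{n,k}$, and (b) contributes at most $e^{-\sqrt n}$. For (c), entries with $p_t(E_t^n)\ge v_t/2$ contribute at most $e^{-\sqrt n/16}$, by Chernoff's bound. The other entries subject to (c) satisfy
$$w_t\le\frac2{v_t}\int_{E_t\setminus E_t^n}w_tp_t.$$
Now use (ii), $\int M\le1$, $1/v_t\le n$, and the fact that $n_t$ takes at most $n$ values. These entries weigh at most $4n^2e^{-n}$ in total. Since $n\ge N_r$,
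$$\int B_{n,k}\le2W_{r+1}+e^{-n^{1/3}}\le3W_{r+1}.$$
In particular, the integral condition of Lemma 1 holds.

Tasks of rank $r$ have stage at most $2r$, and there is at most one for each length. So their constants $A$ in Lemma 2 sum to at most $N_{2r+1}^{16^r+1}\le2^{2^{9r^3}}$. After the step, rank $r$ therefore weighs at most $3\cdot2^{2^{9r^3}}W_{r+1}\le W_r$. This proves the claim, and the construction halts. From now on all objects refer to the final list.

*Convergence.* Fix $p\in\mathcal C$ and an integer $k$. Choose $m_1\ge4k$ such that $p\in\mathcal C_{m,k}$ for all $m\ge m_1$. No task needs service, so for large $n$ the open set of $(n,k)$ has probability at most $2n^{-4}$. Hence, almost surely, for all large $n$ a winner exists, no winner is bad for $(n,k)$, and $p$ $k$-fits the sample.

It remains to show that, almost surely, for all large $n$ every entry that is not bad lies in $H(m,k)$, where $m$ is the stage of $n$. By (b), every winner then $k$-fits the sample, and so has parameter within $2/k$ of $\ell(p)$.

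First let $t$ have stage $m'\ge m-1$ and come from a task $(n',k')$. If it is not bad, then $m'-2k'\le m-2k$. This forces $k'\ge k$, so $p_t\in H(m'-2k',k')\subseteq H(m,k)$.

Next let $t$ have stage at most $m-2$. If $k_t\ge k$, then again $p_t\in H(m,k)$.

Among all the entries with $k_t<k$, only finitely many can have $p(E_t)>v_t/100$. For stages at least $m_1$ there are none, by (3). The earlier stages involve finitely many values of $n_t$ and $v_t$. For each such length, (iii) and bounded convergence show that only finitely many $p(E_t)$ exceed any given positive number. The finitely many exceptional entries lie in $H(m,k)$ once $m$ is large.

For any remaining entry, put $s_t=p(E_t^n)\le v_t/100$. By Chernoff's bound, the probability that it escapes (c) is at most
$$(4es_t/v_t)^{qv_t/4}\le4en\,s_t\,9^{\,1-\sqrt n/4}.$$
By (i), $\sum_ts_t\le n(n+1)$. So the probability that any of these entries escapes (c) is summable over $n$. The Borel–Cantelli lemma completes the argument for this $k$, and $k$ was arbitrary. □

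We have not determined the weakest moment condition under which Theorem 5 holds. By Theorem 3, a first moment of $\ln\ln(e+p)$ is not enough.

### 5.3 Dependent prediction functions.

On a finite alphabet, with $\lambda$ uniform, we may take $L_n$ proportional to $n$. But a learner for dependent rules cannot in general be amplified by a majority vote, so its own error rate matters.

**Definition 4** *A question is* $\delta$-answerable *if some learner satisfies $f(T_n\ne\ell(f))\le\delta_n$ for each $f\in\mathcal C$ and all large $n$, where "large" may depend on $f$.*

**Theorem 6** *Let $\delta_n\ge0$ be nonincreasing. The following are equivalent.*

1. *$\sum\delta_n<\infty$.*
2. *For every class of rules on a finite alphabet and every $\delta$-answerable question, there is a list such that, under each rule, the razor is right at length $2^m$ with probability tending to one as $m\to\infty$.*

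*If $\sum n\delta_n<\infty$, the convergence in 2 can be obtained along all lengths. If $\sum\sqrt{n\delta_n}<\infty$, the razor can be made right at all large lengths with probability one.*

**Proof.** Put $L_n=n|Y|$, so that $f(x)\le e^{L_n}$ always. Put $R_n(f)=\{T_n\ne\ell(f)\}$ and $c_n=(\delta_n+e^{-n})L_n$.

If $\sum\delta_n<\infty$, then $c_n$ is summable over the powers of two, by Cauchy's condensation test. So there are $\varepsilon_n\to0$ for which $c_n/\varepsilon_n$ is also summable over them. Theorem 1 gives a list on which the razor is right with probability at least $1-\varepsilon_n-\delta_n$ at all large such lengths. The same argument applies to all lengths if $\sum n\delta_n<\infty$. For the last assertion, take $\varepsilon_n=\sqrt{c_n}$ and use the Borel–Cantelli lemma.

Conversely, suppose $\sum\delta_n=\infty$. We may replace $\delta_n$ by $\min(\delta_n,1/(2n))$, since by the condensation test the sum still diverges. Let $Y=\{0,1,\#\}$.

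One rule $g$ has answer $1$. It emits fair bits until an independent random time, and $\#$ from then on. The probability of seeing no $\#$ in $n$ symbols is $\delta_n$.

The rules $f_z$, for $z\in\{0,1\}^\infty$, have answer $0$. Their first two symbols are fair bits. For $k\ge2$, split the positions $2^{k-1}+1,\dots,2^k$ into two halves. On the first half $f_z$ copies $z$. On the second it draws, independently of everything else, from the spike at the corresponding part of $z$.

The learner that answers $1$ exactly when it has seen $\#$ shows that the question is $\delta$-answerable.

Take a list of total weight one. It must contain $g$, say with weight $w$, or the razor is always wrong under $g$. Let $n=2^m$ and let $x$ consist of $n$ fair bits. For an entry $t$ with answer $0$, let $\Lambda_t$ be its likelihood ratio against fair bits. This entry can win only if $w_t\Lambda_t\ge w\delta_n$. We have
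$$\Lambda_t\le2^n,\qquad\Pr(\Lambda_t>0)\le2^{-n/4},\qquad\Pr(\Lambda_t\ge\theta)\le\frac8{n\theta}.$$
The second bound comes from the last copied half. The third is Lemma 3, applied to the last spike, with $D=n/4$.

Consider those $m$ for which both $w$ and $\delta_n$ are at least $2^{-n}$. Entries of weight less than $2^{-3n}$ cannot win. At most $2^{n/8}$ entries have weight more than $2^{-n/8}$. Let $U_m$ be the total weight of the entries with weights in $[2^{-3n},2^{-n/8}]$. Then
$$\Pr(\text{some winner has answer }0)\le2^{-n/8}+\frac{8U_m}{w\,n\,\delta_n}.\tag{4}$$

Each entry is counted in at most five of the $U_m$, so $\sum U_m\le5$. On the other hand $\sum2^m\delta_{2^m}$ diverges, and the values of $m$ we have excluded contribute only a finite amount. Hence the right side of (4) tends to zero along a subsequence.

By Lemma 3, fair bits are the average of $f_z$ over uniformly random $z$. If the razor were right with probability tending to one under every $f_z$, bounded convergence would make the left side of (4) tend to one. This is a contradiction. □

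For a razor consulted at every length, Theorem 6 shows that $\sum\delta_n<\infty$ is necessary and $\sum n\delta_n<\infty$ is sufficient to guarantee convergence in probability. We leave the gap between these two conditions open.

## References

[AnKo] Antos, A., and Kontoyiannis, I., *Convergence Properties of Functional Estimates for Discrete Distributions*, Random Structures and Algorithms, 19, 2001, 163–193.

[Ba] Bahadur, R. R., *Examples of Inconsistency of Maximum Likelihood Estimates*, Sankhyā, 20, 1958, 207–210.

[BaCo] Barron, A. R., and Cover, T. M., *Minimum Complexity Density Estimation*, IEEE Trans. Inform. Theory, 37, 1991, 1034–1054.

[BlBl] Blum, L., and Blum, M., *Toward a Mathematical Theory of Inductive Inference*, Inf. Control, 28, 1975, 125–155.

[BrGa] Braverman, M., and Garg, A., *Public vs Private Coin in Bounded-Round Information*, Proc. ICALP, 2014.

[CsSh] Csiszár, I., and Shields, P. C., *The Consistency of the BIC Markov Order Estimator*, Ann. Statist., 28, 2000, 1601–1619.

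[DeMaWe] DeSantis, A., Markowsky, G., and Wegman, M. N., *Learning Probabilistic Prediction Functions*, Proc. 29th Symposium on Foundations of Computer Science, 1988, 110–119.

[DePe] Dembo, A., and Peres, Y., *A Topological Criterion for Hypothesis Testing*, Ann. Statist., 22, 1994, 106–117.

[Dev] Devroye, L., *The Equivalence of Weak, Strong and Complete Convergence in $L_1$ for Kernel Density Estimates*, Ann. Statist., 11, 1983, 896–904.

[Go] Gold, E. M., *Language Identification in the Limit*, Inf. Control, 10, 1967, 447–474.

[GrLa] Grünwald, P., and Langford, J., *Suboptimal Behavior of Bayes and MDL in Classification under Misspecification*, Machine Learning, 66, 2007, 119–149.

[HaSa] Halmos, P. R., and Savage, L. J., *Application of the Radon–Nikodym Theorem to the Theory of Sufficient Statistics*, Ann. Math. Statist., 20, 1949, 225–241.

[Hut] Hutter, M., *Discrete MDL Predicts in Total Variation*, arXiv:0909.4588, 2009.

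[Kl] Kleijn, B. J. K., *On the Frequentist Validity of Bayesian Limits*, arXiv:1611.08444, 2017.

[LeSc] Le Cam, L., and Schwartz, L., *A Necessary and Sufficient Condition for the Existence of Consistent Estimates*, Ann. Math. Statist., 31, 1960, 140–150.

[LiEl] Li, C. T., and El Gamal, A., *Strong Functional Representation Lemma and Applications to Coding Theorems*, IEEE Trans. Inform. Theory, 64, 2018, 6967–6978.

[RBGK] Ritov, Y., Bickel, P. J., Gamst, A. C., and Kleijn, B. J. K., *The Bayesian Analysis of Complex, High-Dimensional Models: Can It Be CODA?*, Statistical Science, 29, 2014, 619–639.

[Re] Reichenbach, H., *Experience and Prediction*, University of Chicago Press, 1938.

[Ri] Rissanen, J., *Modeling by Shortest Data Description*, Automatica, 14, 1978, 465–471.

[Ry1] Ryabko, D., *On Finding Predictors for Arbitrary Families of Processes*, J. Machine Learning Research, 11, 2010, 581–602.

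[Ry2] Ryabko, D., *Finite-Time Optimality of Bayesian Predictors*, arXiv:1812.08292, 2018.

[Sc] Schwartz, L., *On Bayes Procedures*, Z. Wahrscheinlichkeitstheorie verw. Gebiete, 4, 1965, 10–26.

[WaBo] Wallace, C. S., and Boulton, D. M., *An Information Measure for Classification*, Computer Journal, 11, 1968, 185–194.

[Wi] Wiehagen, R., *A Thesis in Inductive Inference*, in Nonmonotonic and Inductive Logic, Lecture Notes in Computer Science 543, Springer, 1991, 184–207.
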